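# The Switching Complexity of Subspace Minimization for Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of switches needed to minimize a convex function one subspace at a time is characterized. In each stage, the decision maker commits to a $k$-dimensional affine subspace of $\mathbb R^d$ and may run any routine inside it. When $k$ is a fixed fraction of $d$, we show that $\min\{\kappa^{1/3},d^{1/4}\}\log T$ stages are necessary and sufficient for logarithmic regret, up to a factor $d^{o(1)}\operatorname{polylog}\kappa$, where $\kappa$ is the condition number. Accelerated and cutting-plane methods give $\min\{\kappa^{1/2},d\}$ in place of this minimum. The exponent $1/4$ requires no smoothness, curvature, or separability: every bounded convex function on the ball can be minimized to inverse-polynomial accuracy from $d^{1/4+o(1)}$ half-dimensional restrictions, and no smaller exponent is possible. The lower bound covers all randomized algorithms, even those given exact values and full gradients on each subspace.

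## 1 Introduction

### 1.1 Stochastic Convex Optimization by Decomposition

In stochastic convex optimization, an unknown convex function $f$ on $\mathbb R^d$ is minimized from noisy observations at query points $x_1,\dots,x_T$. In the online setting each query incurs a loss, and performance is measured by the regret

$$R(T)=\mathbb E\sum_{t=1}^T\big(f(x_t)-f^*\big),\qquad f^*=\min f.$$

Coordinate minimization (CM) splits this task into problems of smaller dimension. It works on one block of variables for as long as needed and then switches to another. In a distributed implementation, messages are exchanged only at the switches.

Salgia, Zhao, and Vakili [1] extended CM to the stochastic setting. Their Progressive Coordinate Minimization (PCM) tightens the precision of successive subproblems geometrically and achieves $O(\log T)$ regret. With $m$ blocks and condition number $\kappa$, their analysis gives $O(m\kappa\log T)$ switches.

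### 1.2 From Coordinates to Subspaces

PCM accepts an arbitrary routine inside a block and is attractive because it switches rarely. This raises a question about decomposition itself. If any routine may be used inside a block, how many blocks must be visited?

To make the answer independent of the coordinate system, we allow a block to be any $k$-dimensional affine subspace. Take $k=d/2$, the dimension used in two-block alternating minimization. Two stages yield a gradient. Accelerated methods [2] therefore need $O(\sqrt\kappa\log(1/\epsilon))$ stages for accuracy $\epsilon$, and cutting-plane methods [3] need $O(d\log(1/\epsilon))$.

These methods use almost none of the information in a stage. One might hope that polylogarithmically many half-dimensional problems always suffice. Classical lower bounds do not rule this out, since a single subspace can expose all the linear pieces of the usual hard functions.

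### 1.3 Main Results

Let $k$ be a fixed fraction of $d$. We establish three results.

- Regret $O(\log T)$ is achievable with $\min\{\kappa^{1/3},d^{1/4}\}\,d^{o(1)}\operatorname{polylog}(\kappa)\log T$ stages (Theorem 1).
- Any bounded continuous convex function on the ball can be minimized to accuracy $\epsilon$ in $d^{1/4+o(1)}\operatorname{polylog}(1/\epsilon)$ stages (Theorem 2).
- Both exponents are optimal, and the factor $\log T$ is necessary (Theorem 3).

The bounds match in the same sense throughout the range $d^{1-o(1)}\le k\le(1-\theta)d$, for any fixed $\theta>0$. The results concern information rather than running time. In particular, the constant in the $O(\log T)$ regret is exponential in $k$.

### 1.4 Related Work

For a fixed partition of the variables, Chen, Luo, and Zhang [4] proved communication lower bounds for a restricted class of algorithms. When a query returns a single function value, about $d^2$ queries are sufficient [5] and necessary [6, 7]. We know of no earlier tight bound for queries that reveal a subspace of proportional dimension.

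The closest techniques come from parallel optimization. Bubeck et al. [8] reuse samples to evaluate a Gaussian smoothing throughout a ball whose radius is about one standard deviation. Our extrapolation lemma reaches $d^{1/2-o(1)}$ standard deviations from $d^{o(1)}$ subspaces. It uses an anchored decomposition in the sense of [9].

Carmon et al. [10] showed that about $(R/r)^{2/3}$ minimizations over balls of radius $r$ suffice in a domain of radius $R$. That bound is the source of our exponent $1/3$. For the exponent $1/4$ we prove a version governed by Gaussian width, using the Steiner-point estimate of [11]. We also borrow Renegar's radial transformation [12], the finite-difference subgradients of [5], the random rounding of Saks and Zhou [13], and a volume argument in the style of Rogers and Shephard [14].

The lower bound builds on Nemirovski's chain of linear functions [15], the idea of a wall [8], and smoothing by infimal convolution [16]. Its new ingredient is a wall that is effective against entire subspaces. This wall is a random polytope of the kind introduced by Gluskin [17].

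## 2 Problem Formulation

### 2.1 The Objective Function and the Feedback

Let $\mathcal F_{\alpha,\beta}$ be the set of $\alpha$-strongly convex, $\beta$-smooth functions on $\mathbb R^d$ with $f(0)-f^*\le\Delta_0$. Write $\kappa=\beta/\alpha$.

At time $t$ the decision maker selects a point $x_t$ and a unit vector $e_t$, and observes $\langle\nabla f(x_t),e_t\rangle+\xi_t$. Given the past, $\xi_t$ has mean zero and variance at most $\sigma^2$. The parameters $\alpha,\beta,\Delta_0,\sigma$ are known.

We also consider the class $\mathcal F$ of all continuous convex functions $f:\mathbb B\to[-1,1]$, where $\mathbb B$ is the Euclidean unit ball.

### 2.2 The Switching Measure

Time is divided into *stages*. At the start of a stage, the decision maker commits to an affine subspace $E$ of dimension at most $k$, where $2\le k\le d$. Throughout the stage, $x_t\in E$ and $e_t$ is parallel to $E$. The switching cost is the number of stages.

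A *reading* of precision $\delta$ is a continuous function within $\delta$ of $f$ on a specified bounded part of $E$. A sufficiently long stage produces one, relative to the value at a reference point of $E$. For the class $\mathcal F$, a stage is defined to return a reading on $E\cap\mathbb B$.

We write

$$m=d/k,\qquad \Lambda=\exp\sqrt{\log d\,\log 2m}.$$

Then $2m\le\Lambda$ and $\log d\le\Lambda^{O(1)}$. If $k=d^{1-o(1)}$, then $\Lambda=d^{o(1)}$.

Throughout, $g$ is a standard Gaussian vector, and $w(K)=\mathbb E\max_{z\in K}\langle g,z\rangle$ is the Gaussian width of $K$. Recall that $\operatorname{diam}K\le\sqrt{2\pi}\,w(K)$.

## 3 Progressive Subspace Minimization

### 3.1 The General Structure of PSM

Progressive Subspace Minimization (PSM) keeps the geometric precision schedule of [1]. Its inner routine $\mathrm{Halve}(x,\Delta)$ receives a point with $f(x)-f^*\le\Delta$. With high probability, it returns a point whose gap is at most $\Delta/2$.

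> **Algorithm 1 (PSM).** Start at $x=0$. In phase $i=0,1,2,\dots$:
>
> 1. Set $\epsilon_i=2^{-i}\Delta_0$ and form an estimate $\widehat\nabla$ of $\nabla f(x)$.
> 2. Set $\Delta=\epsilon_i+|\widehat\nabla|^2/\alpha$.
> 3. Repeat $\lceil\log_2(100\kappa)\rceil$ times: set $x\leftarrow\mathrm{Halve}(x,\Delta)$ and then $\Delta\leftarrow\Delta/2$.

### 3.2 The Constituent Components

Halve is built from three lemmas. In them, $M$ is a parameter with $\Lambda\le M\le d^{c_0}$, and

$$r=\sqrt d\,\Lambda^{-a},\qquad \rho=9\sqrt m,\qquad \zeta=1/100.$$

The constant $a$ is large. The constant $c_0>0$ is chosen afterwards and is small, so that $d$ is large and $r\ge d^{1/4}$.

A quantity is *polynomial* if it is at most $d^{O(1)}$. It is *negligible* if it can be made smaller than any prescribed inverse polynomial by the choice of constants, including the exponent of the reading precision.

**Definition 1.** A convex function $h:\mathbb R^d\to\mathbb R$ is *readable* if $|h(x)|\le d^{O(1)}(1+|x|^2)$ and one stage reveals $h$ on any chosen affine subspace of dimension at most $k/4$, with negligible error at points of polynomial norm. Its smoothing is $H(x)=\mathbb E\,h(x+g)$.

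The first lemma shows that a few subspaces determine $H$ throughout a large full-dimensional ball.

**Lemma 1 (Extrapolation).** *Let $h$ be readable and let $y$ have polynomial norm. From $\Lambda^{O(1)}$ random subspaces through $y$, one can compute a function $\widehat H$ such that $\mathbb E|\widehat H(y+u)-H(y+u)|$ is negligible for each fixed $u$ with $|u|\le2r$.*

The second lemma turns this local access into a global search.

**Lemma 2 (Search).** *Let $h$ be readable, let $|\eta|\le1$, and let $K$ be a compact convex set whose points have polynomial norm. Let $n\ge2$ be a polynomial integer with*

$$n^2\ge w(K)/r\qquad\text{or}\qquad n^3\ge(\operatorname{diam}K/r)^2.$$

*Except with negligible probability, $n\Lambda^{O(1)}$ stages produce one of the following:*

*(i) a point $x$ with $H(x)\le\eta+\zeta$;*

*(ii) $O(n\log d)$ points within distance $nr$ of $K$, such that the maximum of the tangent planes of $H$ at these points is at least $\eta-\zeta$ on $K$.*

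The third lemma converts outcome (ii) into a known lower bound on $h$ itself.

**Lemma 3 (Certificate).** *Suppose also that $h$ is $\lambda$-Lipschitz with $\lambda\le M^{O(1)}/\sqrt d$, and that $\operatorname{diam}K+nr\le dM^{O(1)}$. In outcome (ii), except with negligible probability, $nM^{O(1)}$ further stages produce a convex $\lambda$-Lipschitz function $\underline h$ with*

$$\underline h(z)\le h(z)\quad\text{and}\quad \mathbb E\,\underline h(z+\rho g)\ge\eta-2\zeta\qquad\text{for all }z\in K.$$

The lemmas are proved in Appendix B.

## 4 The Optimal Switching Order

**Theorem 1.** *For every $f\in\mathcal F_{\alpha,\beta}$ and $T\ge2$, PSM uses at most*

$$\min\{\kappa^{1/3},d^{1/4}\}\,(\Lambda\log3\kappa)^{O(1)}\log T$$

*stages and has regret $O(\log T)$. The constant in the regret depends only on $d,\alpha,\beta,\sigma,\Delta_0$.*

The bound $d^{1/4}$ comes from a result for general convex functions.

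**Theorem 2.** *Let $0<\epsilon<1/4$. There is a randomized algorithm that, for every $f\in\mathcal F$, finds an $\epsilon$-minimizer with probability at least $2/3$ from*

$$d^{1/4}\big(\Lambda\log(1/\epsilon)\big)^{O(1)}$$

*readings of precision $(\epsilon/d)^{O(1)}$ on linear subspaces of dimension at most $k$.*

*Proof sketch.* For Theorem 2 we maintain a convex body $K$ that contains a target level set. A change of inner product makes $w(K)$ roughly $d$, so Lemma 2 costs about $\sqrt{d/r}\approx d^{1/4}$ stages. Minimizing out a random subspace and applying a radial transformation replaces $f$ by a function with Lipschitz constant about $d^{-1/2}$. Outcome (i) then halves the gap. Outcome (ii), through Lemma 3 and Gaussian concentration, shrinks the volume of $K$ by a factor $\exp(-d/M^{O(1)})$. Only $M^{O(1)}$ such reductions can occur.

For the bound $\kappa^{1/3}$, we apply Lemma 2 directly to a rescaling of $f$, with $\operatorname{diam}K/r\approx\sqrt\kappa$. Complete proofs are in Appendix A. ∎

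## 5 The Lower Bound

We now let each stage reveal $f$ and its full gradient exactly on the whole subspace. Every routine run inside the subspace can be simulated from this information.

**Theorem 3.** *For each $\theta\in(0,1)$ there are $c,C>0$ with the following property. Let $k\le(1-\theta)d$, and suppose that*

$$J=\Big\lfloor c\min\big\{\kappa^{1/3},(d/\log d)^{1/4}\big\}\Big\rfloor\ge2.$$

*For every randomized algorithm with at most $S$ stages, there is $f\in\mathcal F_{\alpha,\beta}$ such that its output satisfies*

$$f(\hat x)-f^*\ge\Delta_0\,J^{-C(1+S/J)}$$

*with probability at least $4/5$. The same holds for $\mathcal F$, with $\kappa=\infty$ and $\Delta_0=1$.*

Take $\hat x$ to be the average query point. It follows that worst-case regret $O(T^{1-p})$, for any fixed $p>0$, requires $\Omega(pJ\log T/\log J)$ stages for large $T$. Thus the switching order in Theorem 1 cannot be improved even by accepting polynomial regret.

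The proof rests on a polytope in which every subspace stays far from almost all vertices.

**Lemma 4.** *Let $d$ be large in terms of $\theta$, and put $N=d^4$, $\gamma=10\sqrt{\log d/d}$, and $A=9/\theta$. There are unit vectors $v_1,\dots,v_N$, with $|\langle v_i,v_j\rangle|\le\gamma$ for $i\ne j$, that have the following property. Let $K=R\operatorname{conv}\{\pm v_j\}$ with $R\le1/\gamma$. For every affine subspace $E$ of dimension at most $(1-\theta)d$, all but $4d^2$ indices $i$ satisfy*

$$|\langle v_i,x\rangle|\le A\big(1+\operatorname{dist}(x,K)+\operatorname{dist}(x,E)\big)\qquad\text{for all }x.\tag{1}$$

*Proof sketch for Theorem 3.* We choose $J$ of the $N$ directions at random and arrange them in a chain. Near $K$, inequality (1) makes each link hide the later ones. Away from $K$, a multiple of $\operatorname{dist}(x,K)$ hides the whole chain. A stage therefore reveals only one link.

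Completing the chain requires coefficients of order $J$ on $J$ directions. They fit inside $K$ when $J^2\lesssim1/\gamma$, and the smoothed function has condition number $O(J^3)$. Nesting scaled copies gives the dependence on accuracy. The complete proof is in Appendix C. ∎

## 6 Discussions

**Limits of decomposition.** Even subproblems containing $99\%$ of the dimensions must be solved polynomially many times. Progressive precision is not responsible for this cost, since Theorem 3 allows exact information.

**Smaller blocks and computation.** Our bounds do not match when $k\le d^{1-\Omega(1)}$, and we have not determined the optimal power of $\log(1/\epsilon)$ in Theorem 2. It also remains open whether the optimal switching order is attainable with polynomially many samples per stage, or with axis-parallel blocks.

## Appendix A: Proofs of Theorems 1 and 2

The theorems are derived here from Lemmas 1–3 and three published results.

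**(F1)** [5, Theorems 14 and 15, Lemma 19] Any $f\in\mathcal F$ can be minimized to accuracy $\epsilon$, with probability at least $2/3$, from $d^2\log^{O(1)}(d/\epsilon)$ values of precision $(\epsilon/d)^{O(1)}$.

**(F2)** (Figiel–Tomczak-Jaegermann and Pisier; see [18]) For each origin-symmetric convex body $D$, there is an inner product in which $\mathbb E\|g\|_D\cdot w(D)\le Cd\log d$. Here $\|\cdot\|_D$ is the gauge of $D$.

**(F3)** [19] Let $D$ be a compact convex set containing $0$, and let $U$ be a uniformly random subspace of dimension $s$. With probability at least $1-Ce^{-cs}$, every point of $D\cap U^\perp$ has norm at most $Cw(D)/\sqrt s$.

### Proof of Theorem 2

Put $M=\Lambda\log(1/\epsilon)$. If $M>d^{c_0}$, then (F1) suffices, because any value can be read on a line through the origin. Assume $M\le d^{c_0}$.

**Reduction to a known level.** We give a procedure that receives $v\in[-1,2]$. If $v\ge f^*+\epsilon$, it returns a point with $f\le v+2\epsilon$, except with negligible probability. In every case it is stopped when its stage budget is exhausted. Checking the returned point by a reading and bisecting on $v$ gives an $O(\epsilon)$-minimizer in $O(\log(1/\epsilon))$ runs, which is enough.

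Assume therefore that $v\ge f^*+\epsilon$. Let $\varphi=\max\{f-v,0\}$ on $\mathbb B$, and $\varphi=+\infty$ elsewhere. By convexity, $L=\{\varphi=0\}$ contains a translate of $(\epsilon/2)\mathbb B$. For a subspace $V$, define the closed convex function

$$\varphi_V(x)=\min_{y\in V}\varphi(x+y).$$

With $C$ a large constant, set

$$N=\lceil\log_2(2/\epsilon)\rceil,\quad s=\Big\lfloor\frac{k}{2N}\Big\rfloor,\quad \lambda=\frac C{\sqrt s},\quad B=\frac{\zeta^2}{2\lambda^2\rho^2},\quad t=\Big(\frac B{4d}\Big)^2.$$

Then $s,B\ge d/M^{O(1)}$ and $M^{-O(1)}\le t\le1/16$.

**An epoch.** The procedure maintains a convex body $K$ with $L\subseteq K\subseteq\mathbb B$, starting from $K=\mathbb B$. At the start of an epoch, use (F2) and rescaling to choose an inner product with $\mathbb E\|g\|_{K-K}=t/(4\rho)$. By (F2) and Markov's inequality,

$$w(K)\le dM^{O(1)},\qquad \mathbb P\big(\rho g\in t(K-K)\big)\ge3/4.\tag{2}$$

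All metric notions within the epoch refer to this inner product. When applying the lemmas, we measure norms of points from a fixed point of $K$.

We try to construct, for $i=0,\dots,N$, a point $x_i$ and a subspace $V_i$ of dimension at most $is$ such that

$$\mathbb P\big(\varphi_{V_i}(x_i+\tfrac45g)\le2^{1-i}\big)\ge3/4.\tag{3}$$

Since $t(K-K)\subseteq\mathbb B$, this holds for $x_0=0$ and $V_0=\{0\}$.

**A Lipschitz surrogate.** Suppose (3) holds for some $i<N$, and write $\Delta=2^{1-i}$. Let

$$D=\{y:\varphi_{V_i}(x_i+y)\le\Delta\}.$$

This convex set contains the ball of radius $1/2$ about $0$, since otherwise a separating half-space would contradict (3). Its gauge is therefore $2$-Lipschitz, and the median of $\|g\|_D$ is at most $5/4$. By Gaussian concentration, the polar set satisfies $w(D^\circ)=\mathbb E\|g\|_D=O(1)$.

Draw a random subspace $U$ of dimension $s$, and put $V_{i+1}=V_i+U$. By (F3), except with negligible probability, all points of $D^\circ\cap U^\perp$ have norm at most $\lambda$. Define

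$$h(x)=\sup_\ell\frac{\ell(x)}{2\Delta-\ell(x_i)},$$

where $\ell$ ranges over the affine minorants of $\varphi_{V_{i+1}}$. Each denominator is at least $\Delta$.

The slope $b$ of such an $\ell$ is orthogonal to $U$. It also satisfies $\langle b,y\rangle\le\Delta-\ell(x_i)$ for all $y\in D$. Hence $b/(2\Delta-\ell(x_i))\in D^\circ\cap U^\perp$. It follows that $h$ is convex, nonnegative, $\lambda$-Lipschitz, and zero on $L$.

To see that $h$ is readable, define for $\tau\ge0$

$$\psi_x(\tau)=(1+\tau)\,\varphi_{V_{i+1}}\Big(x_i+\frac{x-x_i}{1+\tau}\Big)-2\Delta\tau=\sup_\ell\big[\ell(x)-\tau(2\Delta-\ell(x_i))\big].$$

Then $\psi_x(\tau)\le-\Delta(\tau-h(x))$ for $\tau\ge h(x)$, and $\psi_x(\tau)\ge\Delta(h(x)-\tau)$ for $\tau<h(x)$.

Given an affine subspace $E$ of dimension at most $k/4$, read $f$ on the linear span of $E$, $x_i$, and $V_{i+1}$. This span has dimension at most $k$. A reading of precision $\delta$ gives $\psi_x(\tau)$ within $(1+\tau)\delta$ for all $x\in E$. Locating the sign change gives $h(x)$ within $2(1+h(x))\delta/\Delta$, which is negligible for $\delta=(\epsilon/d)^{O(1)}$.

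Now apply Lemma 2 with $\eta=1/16$ and $n=1+\lceil\sqrt{w(K)/r}\rceil\le d^{1/4}M^{O(1)}$.

**Outcome (i).** Here $H(x)\le1/16+\zeta<1/12$. Since $h$ is $\lambda$-Lipschitz and $\lambda$ is small, Gaussian concentration gives $\mathbb P(h(x+g)\le1/4)\ge3/4$. On this event $\psi_{x+g}(1/4)\le0$, that is,

$$\varphi_{V_{i+1}}\big(x_i+\tfrac45(x-x_i)+\tfrac45g\big)\le2\Delta/5.$$

Thus (3) holds for $i+1$ with $x_{i+1}=x_i+\frac45(x-x_i)$.

If we reach $i=N$, then $\varphi_{V_N}(x_N)\le\epsilon$. One more reading finds a point of $x_N+V_N$ with $\varphi\le2\epsilon$, and the procedure returns it.

**Outcome (ii).** Apply Lemma 3, and begin a new epoch with $K'=K\cap\{\underline h\le0\}$. This set contains $L$. Since $\eta-2\zeta\ge\zeta$, Gaussian concentration gives

$$\mathbb P(z+\rho g\in K')\le e^{-B}\qquad(z\in K).$$

The bound extends to every $z$, because projecting $z$ onto $K$ brings it closer to each point of $K'$. Integrating over $z\in K+t(K-K)$ and using (2),

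$$\tfrac34\operatorname{vol}K'\le e^{-B}\operatorname{vol}\big((1+t)K-tK\big).\tag{4}$$

To bound the right side, take $p,q,u>0$. For each $x\in pK-qK$, the set $(p+u)K\cap(x+(q+u)K)$ contains a translate of $uK$. Integrating its volume over $x$ gives

$$u^d\operatorname{vol}(pK-qK)\le(p+u)^d(q+u)^d\operatorname{vol}K.$$

The choice $u=\sqrt{pq}$ yields $\operatorname{vol}(pK-qK)\le(\sqrt p+\sqrt q)^{2d}\operatorname{vol}K$. Since $\sqrt{1+t}+\sqrt t\le e^{\sqrt t}$, inequality (4) becomes

$$\operatorname{vol}K'\le\tfrac43e^{-B/2}\operatorname{vol}K.$$

Because $\operatorname{vol}L\ge(\epsilon/2)^d\operatorname{vol}\mathbb B$, there are $O(d\log(2/\epsilon)/B)=M^{O(1)}$ epochs. Each uses $d^{1/4}M^{O(1)}$ stages. A union bound over the negligible failure probabilities completes the proof. ∎

### Proof of Theorem 1

**Construction of Halve.** Suppose $f(x)-f^*\le\Delta$. We first find a point with gap at most $\Delta/4$, with probability at least $2/3$. The ball of radius $\sqrt{2\Delta/\alpha}$ about $x$ contains the minimizer, and $|f-f(x)|\le4\kappa\Delta$ on this ball.

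If $\kappa\ge d^{3/4}$ or $\Lambda>d^{c_0}$, apply Theorem 2 to $(f-f(x))/(4\kappa\Delta)$ on the ball, with $\epsilon=1/(16\kappa)$.

Otherwise, take $M=\Lambda$ and put

$$h(z)=\Big[f\big(x+\sqrt{\Delta/(8\beta d)}\,z\big)-f(x)\Big]\Big/\Delta.$$

This function is readable, and smoothness gives $h\le H\le h+1/16$. Its minimum $h^*\in[-1,0]$ is attained in the ball $K$ of radius $4\sqrt{\kappa d}$. Run Lemma 2, with $n=\kappa^{1/3}\Lambda^{O(1)}$, for each multiple $\eta$ of $1/16$ in $[-1,1]$. Outcome (ii) is impossible when $\eta>h^*+1/16+\zeta$. The lowest level with outcome (i) therefore gives a point with

$$h\le h^*+1/8+2\zeta<h^*+1/4.$$

In both cases there is $P=(d\kappa)^{O(1)}$, which we take to be at least $8$, such that the following readings suffice. They are readings of $f-f(x)$ on subspaces through $x$, with radius $P\sqrt{\Delta/\alpha}$ and precision $\Delta/P$.

Halve repeats this procedure $O(\log(d\kappa))$ times, reads the values of the candidates, and returns the best. Its gap is at most $\Delta/2$, except with probability smaller than any prescribed inverse power of $d\kappa$. The stage budget and the radius are enforced even when the assumption on $\Delta$ is false.

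**Readings from noisy feedback.** For radius $R$ and precision $\delta$, take a net of mesh $\delta/(4\beta R)$ in the subspace. Estimate the projected gradient within $\delta/(2R)$ at each net point, interpolate, and integrate along rays from $x$.

With the parameters above, the size of the net does not depend on $\Delta$. By Chebyshev's inequality, $O(1+1/\Delta)$ samples give any fixed confidence level, with a constant depending on $d,\alpha,\beta,\sigma$. Hence phase $i$ can be given the deterministic length $C_12^i$, padding with queries at its starting point in one extra stage.

**Regret.** Put $q=1/(1000\kappa^2P^2)$. Choose the confidence levels so that step 3 of Algorithm 1 fails with probability at most $q$ whenever its initial $\Delta$ is valid. Sample enough in step 1 that the gradient error $e$ satisfies $\mathbb E|e|^2\le q\alpha\epsilon_i$. This step takes $\lceil m\rceil$ stages.

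Let $G_i$ be the gap at the start of phase $i$, and let $\Delta$ be the value set in step 2. Condition on the past. Since $2\alpha G_i\le|\nabla f(x)|^2\le2\beta G_i$,

$$\mathbb P(\Delta<G_i)\le q,\qquad \mathbb E\Delta\le4\kappa(G_i+\epsilon_i).$$

All points of the phase lie within $4P\sqrt{\Delta/\alpha}$ of its starting point. Their gaps are therefore at most $2G_i+16\kappa P^2\Delta$. Consequently,

$$\mathbb E G_{i+1}\le\Big(\frac1{100\kappa}+18q\kappa P^2\Big)\mathbb E\Delta+18q\kappa P^2G_i\le\frac{G_i+\epsilon_i}4.$$

By induction, $\mathbb EG_i\le\epsilon_i$ unconditionally. Each phase thus has expected regret $O(2^i\epsilon_i)=O(1)$. There are $O(\log T)$ phases, and each has $\min\{\kappa^{1/3},d^{1/4}\}(\Lambda\log3\kappa)^{O(1)}$ stages. ∎

## Appendix B: Proofs of Lemmas 1–3

### Proof of Lemma 1

We replace a full-dimensional average by a signed combination of averages over subspaces. The combination is exact on low-degree polynomials, and a random rotation suppresses the higher degrees.

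Translate so that $y=0$. Let $j=\lceil\sqrt{\log d/\log2m}\rceil$, so that $(2m)^j\le\Lambda^2$ and $\Lambda^j\ge d$. Draw a uniformly random orthogonal decomposition $\mathbb R^d=B_0\oplus B_1\oplus\dots\oplus B_q$ with

$$\dim B_0=\lfloor k/8\rfloor,\qquad \frac k{32j}\le\dim B_i\le\frac k{8j}\quad(i\ge1).$$

Then $j\le q\le32mj$. Read $h$ on $B_0+\sum_{i\in I}B_i$ for every $I\subseteq[q]$ with $|I|\le j$. This takes at most $(eq/j)^j=\Lambda^{O(1)}$ stages.

**Folding.** Write $u=|u|e$ with $|e|=1$, and let $e_i$ be the component of $e$ in $B_i$. For $x\in\mathbb R^d$, let $s_i=\langle x,e_i\rangle$, and let $t_i$ be the squared norm of the component of $x$ in $B_i$.

Let $\Gamma$ be the product of the orthogonal groups of the spaces $B_i\cap e^\perp$. Its orbits correspond to the lists $(s_i,t_i)_{i=0}^q$ with $s_i^2\le t_i|e_i|^2$. Let $\Pi$ be the projection onto $\operatorname{span}(e_0,\dots,e_q)$. Call $x$ *good* if

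$$|e_0|^2\ge\frac1{16m},\qquad t_0\ge\frac k{16},\qquad |\Pi x|\le3r,\qquad \frac d2\le|x|^2\le2d.$$

These conditions are $\Gamma$-invariant. By Gaussian concentration, $x=u+g$ violates them with probability at most $\exp(-d^{\Omega(1)})$.

For good $x$ and $I\subseteq[q]$, modify the list of $x$ as follows. For each $i\in[q]\setminus I$, add $(s_i,t_i)$ to $(s_0,t_0)$ and replace it by $(0,0)$. The new $s_0$ has absolute value at most $|\Pi x|\le3r$. Since $144mr^2\le k/16$, the new list describes an orbit. Let $\mu_I^x$ be the uniform measure on that orbit.

This measure is supported in $B_0+\sum_{i\in I}B_i$, and its points satisfy $|\Pi x'|^2=O(mr^2)$. For fixed $x$, all the measures $\mu_I^x$ are supported on the same sphere

$$\Sigma=\{x':\langle x',e\rangle=\langle x,e\rangle,\ |x'|=|x|\},$$

whose squared radius is at least $d/4$.

**Low degrees.** Let $p$ be a polynomial of degree at most $j$. The average of a polynomial over a centered sphere in $B_i\cap e^\perp$ is a polynomial in the squared radius $t_i-s_i^2/|e_i|^2$. Hence the $\Gamma$-average of $p$ has degree at most $j$ in the variables $(s_i,t_i)$.

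The modified list is an affine function of the indicator vector of $I$. So $I\mapsto\mu_I^x(p)$ has degree at most $j$ in that vector. Möbius inversion gives

$$\mu_{[q]}^x(p)=\sum_{|I'|\le j}\sum_{I\subseteq I'}(-1)^{|I'\setminus I|}\mu_I^x(p)=:\sum_{|I|\le j}c_I\,\mu_I^x(p),\tag{5}$$

where $\sum_I|c_I|\le(2eq/j)^j=\Lambda^{O(1)}$. Define

$$\widehat H(u)=\mathbb E_{x\sim N(u,\mathrm{Id})}\Big[\mathbf 1_{\{x\text{ good}\}}\sum_{|I|\le j}c_I\,\mu_I^x(h)\Big].$$

The readings determine this quantity up to negligible error. By $\Gamma$-invariance of $N(u,\mathrm{Id})$, we have $H(u)=\mathbb E_x\mu^x_{[q]}(h)$. By Cauchy–Schwarz and the growth bound, points that are not good contribute negligibly in expectation.

**High degrees.** Expand $h|_\Sigma=\sum_lh_l$ in spherical harmonics. By (5), only $h_{>j}=\sum_{l>j}h_l$ contributes to the remaining error.

The joint law of $x$ and the decomposition is invariant under rotations fixing $e$. Such rotations preserve both goodness and $\Sigma$. We may therefore apply an independent uniform rotation $O$ of this kind. For $\mu=\mu_I^x$, the addition theorem gives

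$$\mathbb E_O\big|\mu(h_{>j}\circ O)\big|^2=\sum_{l>j}\|h_l\|_2^2\ \mathbb E P_l(\chi).\tag{6}$$

Here $P_l$ is the Gegenbauer polynomial of $\Sigma$, normalized by $P_l(1)=1$. The variable $\chi$ is the cosine of the angle, at the center of $\Sigma$, between two independent samples from $\mu$.

The two samples have the same $\Pi$-component. Their other components are independent and uniform on spheres in spaces of dimension $\Omega(k/j)$. A coordinate of a uniform unit vector in dimension $n'$ has $L^j$ norm at most $\sqrt{j/n'}$. The triangle inequality thus gives

$$\|\chi\|_{L^j}=O\big(mr^2/d+j/\sqrt k\big).$$

Laplace's formula states that $P_l(\chi)=\mathbb E_\omega(\chi+\mathrm i\sqrt{1-\chi^2}\,\omega)^l$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-2}$. The base has modulus at most $\min\{1,|\chi|+|\omega|\}$. For $l>j$ and large $a$, therefore,

$$\mathbb E|P_l(\chi)|\le\Big[O\big(m\Lambda^{-2a}+j/\sqrt k\big)\Big]^j\le\Lambda^{-aj}\le d^{-a}.$$

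Since $h$ is polynomially bounded on $\Sigma$, (6) bounds the remaining expected error by $(1+\sum_I|c_I|)\,d^{O(1)-a/2}$. This is negligible. ∎

### Proof of Lemma 2

**A ball step.** Given $y$, we find a point $p$ with $|p-y|\le r$ and an affine function $\ell$ with slope $b$. For a negligible $\nu$, the function $\ell$ will be within $\nu$ of the tangent plane of $H$ at $p$ throughout the polynomially bounded region in use, and

$$\ell(p)\le\ell(y)-r|b|+\nu.\tag{7}$$

Differentiating the Gaussian density shows that $H$ and its Hessian are polynomially bounded in this region. Finite differences of sufficiently accurate values therefore give such an approximate tangent at any $p$. If (7) fails, a short step toward $y-rb/|b|$ lowers $H$ by an inverse-polynomial amount. Hence polynomially many values, of some inverse-polynomial precision $\delta_1$, suffice to reach (7).

All these values are taken from one application of Lemma 1. To handle their adaptive choice, round each estimate to a grid of mesh $\delta_1$ with a fresh uniform offset. Compare this run with an ideal run that rounds the true values using the same offsets. Each query of the ideal run is independent of the subspaces and of its own offset. At that query, the two roundings differ with probability at most twice the expected error divided by $\delta_1$. By a union bound, the runs coincide except with negligible probability.

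A ball step thus costs $\Lambda^{O(1)}$ stages.

**The search.** Maintain a convex set $Z$, a point $z\in Z$ specified below, and an iterate $x$. Initially $Z=K$ and $x=z$. Take a ball step at $y=(1-1/n)x+z/n$, apply the first rule that fits, and repeat.

1. If $\ell(p)\le\eta+\zeta/2$, return $p$ as outcome (i).
2. If $\ell(z)\le\eta+nr|b|$, set $x\leftarrow p$.
3. Otherwise set $Z\leftarrow Z\cap\{\ell\le\eta\}$. If $Z$ is empty, return the points used in rule 3 as outcome (ii). If not, update $z$.

Since $\operatorname{dist}(p,K)\le(1-1/n)\operatorname{dist}(x,K)+r$, all the points $p$ lie within $nr$ of $K$.

Under rule 2, inequality (7) and convexity give

$$H(p)-\eta\le(1-1/n)\big(H(x)-\eta\big)+3\nu.$$

So rule 2 is used $O(n\log d)$ times before rule 1 applies.

Under rule 3, every point of the new set $Z'$ is farther than $nr$ from $z$. We bound the number of uses in each case of the lemma.

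If $n^3\ge(\operatorname{diam}K/r)^2$, update $z$ by projection onto $Z'$. Its squared distance to any point of the last nonempty set drops by at least $(nr)^2$ each time. Thus rule 3 is used at most $n+1$ times.

If $n^2\ge w(K)/r$, let $z$ be the Steiner point

$$\operatorname{st}(Z)=\mathbb E\nabla\sigma_Z(g)=\mathbb E[\sigma_Z(g)\,g]\in Z,$$

where $\sigma_Z$ is the support function. We have $0\le\sigma_Z(g)-\sigma_{Z'}(g)\le|g|\operatorname{diam}K$. For a unit vector $e$, split the expectation at $\langle g,e\rangle=C\sqrt{\log d}$, as in [11]. This gives

$$\langle\operatorname{st}(Z)-\operatorname{st}(Z'),e\rangle\le C\sqrt{\log d}\,\big(w(Z)-w(Z')\big)+1.$$

Each use of rule 3 that leaves $Z$ nonempty therefore lowers $w(Z)$ by $\Omega(nr/\sqrt{\log d})$. So there are $O(n\sqrt{\log d})$ uses. ∎

### Proof of Lemma 3

Fix one of the points $p$ from outcome (ii). Let $G$ be a standard Gaussian $d\times k'$ matrix with $k'=\lfloor k/8\rfloor$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^{k'}$, and put $X=p+G\omega$. For each $\omega$, the point $X$ has law $N(p,\mathrm{Id})$. Except with negligible probability, $\|G\|\le3\sqrt d$.

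**Minorants.** Adjoin the coordinate vectors to $p+\operatorname{range}G$ in groups of $k'$. Then $O(m)$ stages give $h(X)$ and all its forward and backward coordinate difference quotients with step $\tau$, simultaneously for all $\omega$.

By convexity, these quotients, widened by the reading error, define a box containing $\partial h(X)$. Let $\varrho(X)$ be its diameter. Apart from the reading error, each side has expected length equal to a second difference of $H$ divided by $\tau$. This is at most $\tau d^{O(1)}$. Hence $\mathbb E\varrho(X)$ is negligible for a small inverse-polynomial $\tau$.

Let $b(X)$ be the point of least norm in the box, so that $|b(X)|\le\lambda$. Let $h^-(X)\le h(X)$ be the read value minus its error bound. Then

$$\ell_X(z)=h^-(X)+\langle b(X),z-X\rangle-d^3\varrho(X)$$

is at most $h$ on $K$, because $|z-X|\le d^3$ there. Let $\underline h$ be the supremum of these functions over all $\omega$, all $p$, and all the matrices drawn below. It is convex, $\lambda$-Lipschitz, and at most $h$ on $K$.

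**Their Gaussian average.** Fix $G$, and let $g'$ be standard Gaussian in $\mathbb R^{k'}$. The vector $G\omega$ is the conditional mean of $Gg'/\mathbb E|g'|$ given the direction of $g'$. This Gaussian vector has covariance at most $\rho^2\mathrm{Id}$. By Jensen's inequality, for $z\in K$,

$$\mathbb E_g\,\underline h(z+\rho g)\ge\mathbb E_\omega\,\underline h(z+G\omega)\ge\mathbb E_\omega\,\ell_X(z+G\omega).$$

Up to an error that is uniform in $z$ and has negligible expectation, the last expression equals

$$\mathbb E_\omega h(X)+\big\langle\mathbb E_\omega\nabla h(X),\,z-p\big\rangle.\tag{8}$$

The mean of (8) over $G$ is the tangent plane of $H$ at $p$.

If $\phi$ has squared Hermite norms $W_l$, Mehler's formula gives

$$\operatorname{Var}_G\big(\mathbb E_\omega\phi(G\omega)\big)=\sum_{l\ge1}W_l\,\mathbb E\langle\omega,\omega'\rangle^l\le\frac{\operatorname{Var}\phi(g)}{k'},$$

where $\omega'$ is an independent copy of $\omega$. Both averages in (8) therefore have root-mean-square error at most $\lambda/\sqrt{k'}$. Moreover,

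$$\lambda(1+|z-p|)/\sqrt{k'}\le M^{O(1)}\qquad(z\in K).$$

Averaging over a batch of $M^{O(1)}$ independent matrices makes the total error at most $\zeta$ on all of $K$, with probability at least $1/2$. Use $O(\log d)$ batches for each $p$. Except with negligible probability, every $p$ has a successful batch. Then $\mathbb E\,\underline h(z+\rho g)$ is at least each tangent plane minus $\zeta$, which proves the lemma. ∎

## Appendix C: Proof of Theorem 3

We prove the theorem from Lemma 4 and then prove the lemma. Call an index *exceptional* for $E$ if it violates (1).

**The construction.** Set

$$R=60AJ^2,\qquad \mu=\frac1{7200A^2J^2},\qquad s=\frac1{200R},\qquad u_i=\frac{v_i}{3A}.$$

For small $c$, the dimension is large and $R\le1/\gamma$. Let $K$ be as in Lemma 4. For a tuple $I=(i_1,\dots,i_J)$ of distinct indices, define

$$h_j(x)=20J-2j-\langle u_{i_j},x\rangle,\qquad W(x)=30J\operatorname{dist}(x,K),$$

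$$\phi_I=\max\{W,h_1,\dots,h_J\},\qquad z_I=60AJ\sum_jv_{i_j}\in K.$$

Near-orthogonality gives $h_j(z_I)\le-1$ and $\mu|z_I|^2\le J$. Also $\mu z_I=\frac1{40J}\sum_ju_{i_j}$, so $-\mu\langle z_I,x\rangle\le\phi_I(x)/40$.

Put $\Phi_I=\phi_I+\frac\mu2|\cdot|^2$, and define recursively

$$\Phi_{I_1,\dots,I_n}(x)=\max\Big\{\Phi_{I_1}(x),\ 2J+s^2\,\Phi_{I_2,\dots,I_n}\Big(\frac{x-z_{I_1}}s\Big)\Big\}.\tag{9}$$

These functions are nonnegative and $\mu$-strongly convex. They are also at most $\frac\mu2|x|^2+30J(1+|x|)$. Indeed, assume this bound for the inner function, and use $|x-z_{I_1}|\le2R+\operatorname{dist}(x,K)$. The second term of (9) is then at most

$$\tfrac\mu2|x|^2+3J+\phi_{I_1}(x)/20,$$

which completes the induction. The same estimate gives the first two of the following properties.

- **(P1)** If $\phi_{I_1}(x)\ge4J$, the maximum in (9) equals its first term.
- **(P2)** If $|x|\ge2R$, it equals $W(x)+\frac\mu2|x|^2$.
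- **(P3)** If $|x-z_{I_1}|<3Rs$, it equals its second term, because $\Phi_{I_1}(x)<2J$ there. This remains true for any nonnegative inner function.

Define level coordinates by $x^{[1]}=x$ and $x^{[l+1]}=(x^{[l]}-z_{I_l})/s$. By repeated use of (P3), on the open set $\{|x^{[l]}|<3R\}$,

$$\Phi_{I_1,\dots,I_n}(x)=\text{const}+s^{2(l-1)}\Phi_{I_l,\dots,I_n}(x^{[l]}).\tag{10}$$

The minimizer of $\Phi_{I_n}$ has norm less than $2R$. By (10) and convexity, it corresponds to the global minimizer $x^*$. In particular, $(x^*)^{[n-1]}$ lies within $2Rs=1/100$ of $z_{I_{n-1}}$.

Let $L=\lfloor2S/J\rfloor+1$ and $n=L+2$. Draw $I_1,\dots,I_n$ independently and uniformly, write $\Phi=\Phi_{I_1,\dots,I_n}$, and define

$$f(x)=\min_p\Big\{\Phi(p)+\frac{31J}2|x-p|^2\Big\}.$$

This Moreau envelope is $31J$-smooth and $(\mu/2)$-strongly convex. Its minimizer is $x^*$, and $f(0)-f^*\le30J$. Its condition number is $O(A^2J^3)$, which is at most $\kappa$ for small $c$.

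**What one stage reveals.** Suppose that the indices $i_t,\dots,i_J$ of $I_l$ are not exceptional for $E^{[l]}$, the image of $E$ in level-$l$ coordinates. We claim that $f$ and $\nabla f$ on $E$ are determined by $I_1,\dots,I_{l-1}$ and $i_1,\dots,i_t$.

Let $\underline\Phi\le\Phi$ be obtained by stopping (9) at level $l$ and replacing $\phi_{I_l}$ with $\underline\phi=\max\{W,h_1,\dots,h_t\}$. For $x\in E$, let $p$ attain the minimum in the envelope of $\underline\Phi$ at $x$. It suffices to show that $\Phi(p)=\underline\Phi(p)$. The two envelopes then agree at $x$, and so do their gradients, since one envelope dominates the other.

If $|p^{[l]}|\ge2R$, the equality follows from (P2).

Otherwise, the analogue of (10) holds for $\underline\Phi$ near $p$. The optimality condition gives

$$|x^{[l]}-p^{[l]}|\le\frac{30J+2\mu R}{31J}\le1.$$

Put $D=\operatorname{dist}(p^{[l]},K)$. By (1), $|\langle u_{i_j},p^{[l]}\rangle|\le(2+D)/3$ for all $j\ge t$. There are two cases at $p^{[l]}$.

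- If $D\le1$, then $h_j\le h_t$ for all $j>t$, and $h_t\ge17J$.
- If $D>1$, then $h_j\le20J+D\le W$ for all $j>t$, and $W\ge30J$.

In both cases $\phi_{I_l}=\underline\phi\ge4J$ at $p^{[l]}$. Property (P1) proves the claim.

**Counting stages.** Fix the algorithm's random seed. We disclose the indices level by level. Suppose that $t-1$ indices of the current level $l$ have been disclosed and the algorithm selects $E$.

- If one of $i_t,\dots,i_J$ is exceptional for $E^{[l]}$, call the level *spoiled*. Disclose all of it and test the same $E$ at the next level.
- Otherwise disclose $i_t$ and complete the stage. If $t=J$, move to the next level.

By the claim, every answer is a function of the disclosed indices.

If the earlier tests at a level pass, its $t$-th tested subspace is determined by the earlier levels and $i_1,\dots,i_{t-1}$. Given these, each remaining index is uniform over $N-t+1$ values. A level is therefore spoiled with probability at most

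$$4d^2J^2/(N-J)\le1/20.$$

Passing an unspoiled level takes $J$ stages, and $S<JL/2$. To enter level $L+1$, more than half of the first $L$ levels must be spoiled. By Markov's inequality, this has probability at most $1/10$.

Outside that event, $\hat x$ is determined by $I_1,\dots,I_L$. Points $z_I$ with different index sets are more than $4$ apart. So $\hat x^{[L+1]}$ lies within distance $2$ of $z_{I_{L+1}}$ with probability at most $1/N$. Hence, with probability at least $4/5$, we have $|\hat x-x^*|\ge s^L$ and

$$f(\hat x)-f^*\ge\tfrac\mu4s^{2L}\ge30J\,s^{2L+2}.$$

Averaging over the seed yields one fixed $f$ with this property. Rescale its argument and values so that its smoothness is $\beta$ and the bound $30J$ becomes $\Delta_0$. Since $1/s\le J^{O(1)}$, with an exponent depending only on $\theta$, this proves the theorem for $\mathcal F_{\alpha,\beta}$.

For $\mathcal F$, restrict $f$ to the ball of radius $2R$. This ball contains $x^*$, and $0\le f\le J^{O(1)}$ on it. Rescaling completes the proof. ∎

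### Proof of Lemma 4

Draw the $v_i$ independently and uniformly from the unit sphere. For any $y$ with $|y|\le1$,

$$\mathbb P\big(|\langle v_i,y\rangle|>\gamma\big)\le2d^{-50}\le N^{-10}.$$

In particular, near-orthogonality holds with probability tending to one.

Fix an orthogonal projection $P$ of rank at least $\theta d/2$, and put $B=2d^2$. Call $i$ *short* if $|Pv_i|^2<\theta/3$. For large $d$, this has probability at most $N^{-10}$. So there are $B$ short indices with probability at most $N^{-9B}$.

Join distinct $i$ and $j$ by an edge if $|\langle Pv_i,v_j\rangle|>\gamma$. A graph with $B$ non-isolated vertices contains a forest with $B/2$ edges. There are at most $N^B$ such forests. Removing leaves one at a time shows that each is present with probability at most $N^{-5B}$. So there are $B$ non-isolated vertices with probability at most $N^{-4B}$.

The projections under consideration have a $(1/d)$-net in operator norm of size at most $(3d)^{d^2}$. A union bound over the net gives vectors with the following property. For every such $P$, all but $4d^2$ indices $i$ satisfy

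$$|Pv_i|^2\ge\theta/4,\qquad |\langle Pv_i,v_j\rangle|\le2\gamma\quad\text{for all }j\ne i.$$

Given $E$, let $P$ project onto the orthogonal complement of its linear span, and let $i$ be such an index. For any $x$, write its nearest point in $K$ as $x'=\sum_j\lambda_jv_j$ with $\sum_j|\lambda_j|\le R\le1/\gamma$. Then

$$\tfrac\theta4|\lambda_i|\le|\langle Pv_i,x'\rangle|+2\le\operatorname{dist}(x,K)+\operatorname{dist}(x,E)+2.$$

Finally, $|\langle v_i,x\rangle|\le|\lambda_i|+1+\operatorname{dist}(x,K)$. Combining these two inequalities gives (1). ∎
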